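# Deterministic Identification Versus Packing: General, Poisson, and Fading Poisson Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codewords of a deterministic identification (DI) code are pairwise distinguishable, that is, they form a packing. We study how much of a packing of $N$ inputs can be turned into a DI code. For an arbitrary channel and fixed error levels $\lambda_1,\lambda_2$, every packing with pairwise error at most $\lambda_1\lambda_2/32$ contains a DI code of size $N^{\Omega(\lambda_1\lambda_2/\ln\ln N)}$. For every Poisson channel, with or without dark current, $N^{1-\epsilon}$ inputs can be kept at error $\epsilon$, provided that the pairwise Hellinger distances of the intensities exceed a constant times $(\epsilon^{-1}\ln\ln N)^4$. If the intensities have a bounded letter-wise ratio, a distance independent of $N$ suffices, and the DI capacity equals the packing rate in every scale.

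This equality fails under fading. We construct a Poisson channel with on-off fading, no side information, and a prescribed set of $N$ inputs with vanishing pairwise errors. For $\lambda_1<1/2$, its optimal DI code has $N^{\min\{1,\,2e\lambda_2/(1-2\lambda_1)\}+o(1)}$ words. In the scale $\ln N$, its packing rate is one and its DI capacity is zero.

## I. Introduction

In the identification problem of Ahlswede and Dueck [2], the receiver holds one message and must decide whether it was the one sent. The sender does not know which message will be tested. Deterministic encoding is of interest when the sender has no usable randomness, as for a nano-device that releases molecules. With this motivation, Salariseddigh, Pereg, Boche, Deppe, and Schober [1] studied the discrete-time Poisson channel (DTPC). They showed that its optimal code size scales as $2^{(n\log n)R}$, with $1/4\le R\le 3/2$. The capacity is now known to be $1/2$ [5].

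Both proofs in [1] are packing arguments, but they play different roles. The converse uses only the fact that every two codewords can be told apart. Achievability requires a single test that separates a codeword from all the others, and there may be super-exponentially many of them. The known capacity-achieving constructions supply such tests by placing the codewords in specially designed Euclidean arrangements [4]–[6]. It is therefore natural to ask whether packing determines the DI code size in general. Colomer, Deppe, Boche, and Winter raised this question in [3, Sec. III] and gave a sufficient condition for product distributions.

In this work, we start from an arbitrary packing of $N$ inputs and ask how many of them can be used together as a DI code. We obtain three answers.

1. **Arbitrary channels.** At fixed error levels, a sufficiently reliable packing contains a DI code with $\ln L=\Omega(\lambda_1\lambda_2\ln N/\ln\ln N)$. Nothing is assumed about alphabets, memory, stationarity, or input constraints.

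2. **Poisson channels.** Almost the whole exponent can be kept. The required Hellinger distance is a constant if the letter-wise ratio of the intensities is bounded, and is $O((\ln\ln N)^4)$ otherwise. The same proof shows that $O((\ln\ln N)^8)$ independent repetitions suffice on any channel whose inputs have pairwise error at most $1/2$.

3. **Fading Poisson channels.** The whole exponent can be lost. For a particular fading law and input set, we determine the optimal exponent exactly and find that it is proportional to $\lambda_2$ when $\lambda_2$ is small. Hence, for fixed $\lambda_1<1/2$, the first bound is optimal up to a factor $O(\ln\ln N)$.

Section II gives the definitions, and Section III reviews earlier work. The theorems and their proofs are in Section IV. Section V discusses what remains open.

## II. Definitions

### A. Notation

We write $[\![N]\!]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Information quantities are in nats. The *overlap* of two probability measures is
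$$\omega(P,P')=\int\min(dP,dP').$$
It equals one minus their total variation distance, and it is the least sum of the two error probabilities in a test of $P$ against $P'$. For $a\ge0$ and $b>0$, we use
$$\kappa(a,b)=a\ln\frac ab-a+b=\int_b^a\ln\frac sb\,ds\ \ge\ (\sqrt a-\sqrt b)^2,\tag{1}$$
and we set $\kappa(0,0)=0$. The inequality follows from $\ln\sqrt{b/a}\le\sqrt{b/a}-1$.

A *channel* $\mathcal W$ is a family $\{W_x:x\in\mathcal X\}$ of probability measures on a common measurable space. An input $x$ is an entire admissible word or waveform. Thus the block length and all input constraints are part of $\mathcal W$.

### B. Poisson Channel

In a *Poisson channel*, each input $x$ determines an integrable intensity $v_x\ge0$ on a $\sigma$-finite measure space. The output $Y$ is a Poisson process with this intensity. The DTPC is the case
$$v_x(t)=\lambda+x_t,\qquad 0\le x_t\le P_{\max},\qquad \frac1n\sum_{t=1}^nx_t\le P_{\rm ave},$$
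where $\lambda$ is the dark current. The definition also covers continuous time, several molecule types, and intersymbol interference (ISI) with a known impulse response.

The *letter-wise ratio* $\Gamma\in[1,\infty]$ is the least constant such that $v_x\le\Gamma v_{x'}$ for all inputs $x,x'$, with $\Gamma=\infty$ if there is none. For the DTPC with $\lambda>0$, we have $\Gamma\le1+P_{\max}/\lambda$.

The *Hellinger distance* of two intensities is $d(v,v')=\|\sqrt v-\sqrt{v'}\|_2$. For a bounded function $\varphi$, let $Y(\varphi)$ be the sum of $\varphi$ over the points of $Y$. We use the standard facts [15]
$$\mathbb E_xY(\varphi)=\int\varphi v_x,\qquad \operatorname{var}_xY(\varphi)\le\int\varphi^2v_x,\qquad \omega(W_x,W_{x'})\le e^{-d(v_x,v_{x'})^2/2}.\tag{2}$$
The last bound is the Bhattacharyya coefficient of the two Poisson laws. By the Cauchy–Schwarz inequality, we also have
$$\omega(W_x,W_{x'})\ge\tfrac12e^{-d(v_x,v_{x'})^2}.\tag{3}$$

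In a *fading Poisson channel*, a random gain sequence $(G_t)$ is drawn independently of the input, and neither terminal observes it. Given the gains, the outputs $Y_t\sim\operatorname{Pois}(\lambda+G_tx_t)$ are independent. The law $W_x$ is averaged over the gains.

### C. Coding and Packing

**Definition 1 (DI code).** An $(L,\lambda_1,\lambda_2)$ DI code consists of distinct inputs $u_1,\dots,u_L$ and decoding sets $\mathcal D_1,\dots,\mathcal D_L$ such that
$$W_{u_i}(\mathcal D_i)\ge1-\lambda_1,\qquad W_{u_j}(\mathcal D_i)\le\lambda_2\quad(j\ne i).$$
The two conditions bound the type I and type II errors, respectively. The supremum of $L$ is denoted by $L(\mathcal W;\lambda_1,\lambda_2)$.

**Definition 2 (Packing).** A *$\delta$-packing* is a set of inputs whose output laws have pairwise overlap at most $\delta$. The supremum of its size is denoted by $M(\mathcal W;\delta)$.

Each $\mathcal D_i$ is a test of $u_i$ against $u_j$. This gives the packing converse
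$$L(\mathcal W;\lambda_1,\lambda_2)\le M(\mathcal W;\lambda_1+\lambda_2).\tag{4}$$
For a sequence of channels $\mathcal W_n$ and a scale $a_n\to\infty$, the DI capacity and the packing rate are
$$\mathbb C_{DI}=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{\ln L(\mathcal W_n;\epsilon,\epsilon)}{a_n},\qquad \mathbb C_P=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{\ln M(\mathcal W_n;\delta)}{a_n}.$$
The scale used in [1] is $a_n=n\ln n$. By (4), $\mathbb C_{DI}\le\mathbb C_P$ in every scale.

## III. Previous Contributions

### A. Capacity Results

The upper bound of [1] was lowered to $1/2$ in [3]. Building on the galaxy codes of [8], Colomer et al. achieved rate $1/2$ for the Gaussian channel [4], and then for the Bernoulli and Poisson channels [5]. Their codewords lie on nested spheres, and the decoder applies one projection test per layer. Huffmann and Boche [6] used lattices to treat additive Gaussian noise with memory. Bounds for the Poisson channel with ISI appear in [7].

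The constructions in [4]–[6] choose the positions of their codewords. In our setting, the positions are prescribed and the dimension may be infinite.

### B. Pairwise Distinguishability

The Hypothesis Testing Lemma of [3] converts a packing into a DI code when the output laws are $n$-fold products on a fixed finite alphabet, have similar entropies, and have overlap $2^{-\Omega(\sqrt n)}$. That paper also remarks that pairwise distinguishability does not by itself give a DI code in general. The exact testing criterion involves the convex hull of the competing output laws [9]. Our Theorem 4 shows that the obstruction can persist in every subset of positive rate.

A related notion in Banach space theory is convexified packing, in which each point is far from the convex hull of its predecessors. Artstein, Milman, Szarek, and Tomczak-Jaegermann [10] compare it with ordinary packing under a $K$-convexity assumption, which $L_1$ does not satisfy. Identification requires separation from all other points, at nearly the largest possible distance.

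### C. Techniques

The selection step in Theorem 1 is an entropy-decrement argument in the spirit of [16]. Theorem 2 takes the idea of layered tests from [4], [5], [8]. It uses clipped likelihood ratios, as in robust testing [17], and Lemma 5 is a variant of padded random partitioning (see [11]). Theorem 4 uses a concatenated code of Kautz–Singleton type [14], the maximal-link argument for spread set systems [12], and the second-moment method of signal detection [13].

## IV. Main Results

Our first theorem holds for every channel.

**Theorem 1.** *Let $0<\lambda_1,\lambda_2<1$ and $\delta\le\lambda_1\lambda_2/32$. Every $\delta$-packing of size $N\ge2$ contains the codebook of an $(L,\lambda_1,\lambda_2)$ DI code with*
$$\ln L\ \ge\ \frac{\lambda_1\lambda_2\ln N}{1+8\ln T}-3,\qquad T=2+\log_2\frac{16N}{\lambda_1\lambda_2}.$$

For fixed errors, $\ln T=\ln\ln N+O(1)$. Together with (4), this shows that identification and packing have the same rate in the double-exponential scale, for every sequence of channels. The inputs may themselves be probability distributions, so the theorem also applies to any restricted class of randomized encoders.

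For Poisson channels, the loss in the exponent can be made arbitrarily small.

**Theorem 2.** *Consider $N$ inputs of a Poisson channel with letter-wise ratio $\Gamma\le\infty$, and let $0<\epsilon<1$. Let $h$ be the least positive integer with $\exp(2^h)\ge\min(N,\Gamma)$. If the intensities have pairwise Hellinger distance at least*
$$d_0=(5000\,h/\epsilon)^4,$$
*then these inputs contain the codebook of an $(L,\epsilon,\epsilon)$ DI code with $L\ge N^{1-\epsilon}$.*

**Corollary 3.**

*(a) For every sequence of Poisson channels with uniformly bounded letter-wise ratio, $\mathbb C_{DI}=\mathbb C_P$ in every scale.*

*(b) Consider a $\frac12$-packing of size $N\ge3$ for an arbitrary channel, and let $0<\epsilon<1$. Suppose that the receiver sees $K\ge4(5000\lceil\log_2\ln N\rceil/\epsilon)^8$ independent outputs for the same input. Then at least $N^{1-\epsilon}$ of the inputs form a DI code with both errors at most $\epsilon$.*

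Part (a) applies whenever the dark current is a positive constant and the received intensity is uniformly bounded. Any further constraint on bandwidth, run lengths, or alphabet is allowed, as is any known ISI. For the DTPC, a volume estimate in the coordinates $\sqrt{\lambda+x_t}$ gives $\mathbb C_P=1/2$ in the scale $n\ln n$, in agreement with [5].

The next theorem shows that part (a) does not extend to fading.

**Theorem 4.** *Fix $\lambda,P_{\max},P_{\rm ave}>0$ and integers $r=r_n\to\infty$ with $r_n\le\ln n$. For all large $n$, there is a fading Poisson channel $\mathcal W_n$ of block length $n$, with dark current $\lambda$, gains in $\{0,1\}$, and a prescribed set of $N_n$ inputs obeying both power constraints, such that:*

*(a) $\ln N_n=\Theta(n/r^{13})$, and the whole input set is an $O(1/r)$-packing.*

*(b) For all fixed $0<\lambda_1<1/2$ and $0<\lambda_2<1$,*
$$\lim_{n\to\infty}\frac{\ln L(\mathcal W_n;\lambda_1,\lambda_2)}{\ln N_n}=\min\left\{1,\ \frac{2e\lambda_2}{1-2\lambda_1}\right\}.\tag{5}$$

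*In particular, $\mathbb C_P=1$ and $\mathbb C_{DI}=0$ in the scale $a_n=\ln N_n$.*

### A. Arbitrary Channels (Proof of Theorem 1)

The decoder for message $i$ compares its likelihood with a threshold that depends on the output. We choose the codebook so that a small amount of information about the sent message reveals little about the size of its likelihood. If many messages could pass the test for $i$, then membership in that group would reveal too much.

Number the inputs by $[\![N]\!]$. Let $p_i$, with values in $[0,N]$, be the density of $W_i$ with respect to the probability measure $\frac1N\sum_jW_j$. Put $\gamma=\lambda_1\lambda_2/8$. Define the *level*
$$\Lambda(i,y)=\begin{cases}0,&p_i(y)<\gamma/2,\\ l,&2^{l-1}\gamma/2\le p_i(y)<2^l\gamma/2,\quad l\ge1.\end{cases}$$
It takes at most $T$ values.

If $\Lambda(j,y)\le\Lambda(i,y)$, then $p_j(y)<\gamma/2$ or $p_j(y)\le2\min(p_i(y),p_j(y))$. Hence, for $i\ne j$,
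$$W_j\{y:\Lambda(j,y)\le\Lambda(i,y)\}\le\gamma/2+2\delta\le\gamma.\tag{6}$$

*Codebook construction.* For a nonempty set $\mathcal S\subset[\![N]\!]$, let $J$ be uniform on $\mathcal S$, let $Y\sim W_J$, and write $\Lambda=\Lambda(J,Y)$. Define
$$\Phi(\mathcal S)=H(\Lambda\mid Y)\in[0,\ln T],\qquad \beta=\frac{\ln N}{\gamma+\ln T}.$$
Choose $\mathcal S$ to maximize $\ln|\mathcal S|-\beta\Phi(\mathcal S)$. Comparison with $[\![N]\!]$ gives
$$\ln|\mathcal S|\ge\ln N-\beta\ln T=\beta\gamma.\tag{7}$$
From now on, $J$, $Y$, and $\Lambda$ refer to this set.

Let $\mathcal A$ be a nonempty proper subset of $\mathcal S$. Put $f=|\mathcal A|/|\mathcal S|$ and $Z=\mathbf 1\{J\in\mathcal A\}$. By maximality,
$$\beta[\Phi(\mathcal S)-\Phi(\mathcal A)]\le\ln\frac1f,\qquad \beta[\Phi(\mathcal S)-\Phi(\mathcal S\setminus\mathcal A)]\le\ln\frac1{1-f}.$$
Average these inequalities with weights $f$ and $1-f$. Since $f\Phi(\mathcal A)+(1-f)\Phi(\mathcal S\setminus\mathcal A)=H(\Lambda\mid Y,Z)$, we obtain
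$$\beta\,I(Z;\Lambda\mid Y)\le H(Z)\le f\ln(e/f).\tag{8}$$

*Decoding.* Let $\tau(y)$ be the least $l$ with $\Pr(\Lambda\le l\mid Y=y)\ge\lambda_1/2$. Set
$$\mathcal D_i=\{y:\Lambda(i,y)\ge\tau(y)\}.$$

*Error analysis.* The type I error averaged over $\mathcal S$ is $\Pr(\Lambda<\tau(Y))\le\lambda_1/2$. By Markov's inequality, the set $\mathcal S'$ of messages in $\mathcal S$ with type I error at most $\lambda_1$ satisfies $|\mathcal S'|\ge|\mathcal S|/2$.

For the type II error, fix $i\in\mathcal S$ and let
$$\mathcal A_i=\{j\in\mathcal S\setminus\{i\}:W_j(\mathcal D_i)>\lambda_2\}.$$
Suppose that $\mathcal A_i$ is nonempty, and define $f$ and $Z$ with $\mathcal A=\mathcal A_i$. Let $P$ be the law of $(Y,Z,\Lambda)$. Let $\tilde P$ have the same $(Y,Z)$ and $(Y,\Lambda)$ marginals, with $Z$ and $\Lambda$ conditionally independent given $Y$. Consider the event
$$\mathcal E=\{Z=1,\ Y\in\mathcal D_i,\ \Lambda\le\tau(Y)\}.$$

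Under $P$, this event implies $J\in\mathcal A_i$ and $\Lambda(J,Y)\le\Lambda(i,Y)$. Thus $P(\mathcal E)\le\gamma f$ by (6). Under $\tilde P$, the definition of $\tau$ gives
$$\tilde P(\mathcal E)\ge\frac{\lambda_1}2\Pr(Z=1,\ Y\in\mathcal D_i)\ge\frac{\lambda_1\lambda_2}2f=4\gamma f.$$
By data processing and (1),
$$I(Z;\Lambda\mid Y)=D(P\|\tilde P)\ge\Big(\sqrt{\tilde P(\mathcal E)}-\sqrt{P(\mathcal E)}\Big)^2\ge\gamma f.$$
Together with (8), this yields $\beta\gamma\le\ln(e/f)$. Therefore
$$|\mathcal A_i|\le e^{1-\beta\gamma}|\mathcal S|\qquad\text{for every }i\in\mathcal S.$$

Join $i,j\in\mathcal S'$ by an edge if $j\in\mathcal A_i$ or $i\in\mathcal A_j$. The average degree is at most $2e^{1-\beta\gamma}|\mathcal S|$. By Turán's theorem and (7), there is an independent set of size
$$L\ge\frac{|\mathcal S|/2}{1+2e^{1-\beta\gamma}|\mathcal S|}\ge\frac{e^{\beta\gamma}}{2+4e}.$$
This set meets both error requirements. Finally, $\ln(2+4e)<3$ and $\beta\gamma\ge\lambda_1\lambda_2\ln N/(1+8\ln T)$. ∎

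### B. Poisson Channels (Proof of Theorem 2 and Corollary 3)

We repeatedly split the inputs into clusters that the receiver can test. Each split halves the logarithm of the letter-wise ratio, apart from a controlled amount of intensity. After $h+1$ splits, the Hellinger diameter has dropped by a power.

We begin with a combinatorial lemma, in which $\rho$ need not be a metric.

**Lemma 5.** *Let $1\le|\mathcal S|\le N$, let $m\ge1$ be an integer, and let $\rho:\mathcal S^2\to\mathbb R$ satisfy $\rho(j,j)=0$. There exist $\theta\in\{0,\dots,m-1\}$, a set of centers $z\in\mathcal S$, and disjoint clusters $\mathcal S_z\subset\mathcal S$ such that*
$$\sum_z|\mathcal S_z|\ge\frac{|\mathcal S|}{4m^2N^{1/m}},$$
*and every $j\in\mathcal S_z$ satisfies $\rho(z,j)\le\theta$ and $\rho(z',j)>\theta+1$ for all centers $z'\ne z$.*

*Proof.* Let $n_\theta(j)=|\{z\in\mathcal S:\rho(z,j)\le\theta\}|$. The $m+1$ numbers $n_0(j)\le\dots\le n_m(j)$ lie in $[1,N]$. Hence, for some $\theta<m$ and $a\in[\![m]\!]$,
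$$N^{(a-1)/m}\le n_\theta(j)\le n_{\theta+1}(j)\le N^{a/m}.$$
Fix a pair $(\theta,a)$ that works for at least $|\mathcal S|/m^2$ elements $j$.

Make each element of $\mathcal S$ a center independently with probability $p=\frac12N^{-a/m}$. Put $j$ in $\mathcal S_z$ if $\rho(z,j)\le\theta$ and $z$ is the only center with $\rho(z,j)\le\theta+1$. Each of the elements selected above joins a cluster with probability
$$n_\theta(j)\,p\,(1-p)^{n_{\theta+1}(j)-1}\ge\tfrac14N^{-1/m}.$$
Taking expectations proves the lemma. ∎

**Lemma 6.** *Let $R\ge2$, $B\ge4\ln R$, and let $m\ge8$ be an integer. Let $\mathcal S$ be a set of at most $N$ inputs. Suppose that an intensity $c$ satisfies*
$$d(v_j,c)\le R,\qquad \int(v_j-e^Bc)_+\le\Delta\qquad(j\in\mathcal S).$$
*Then there are centers $z\in\mathcal S$, disjoint clusters $\mathcal S_z\subset\mathcal S$ of total size at least $|\mathcal S|/(4Rm^2N^{1/m})$, and output events $\mathcal T_z$ with the following properties.*

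*(i) $W_j(\mathcal T_z)\ge1-9/m^2$ for $j\in\mathcal S_z$, and $W_j(\mathcal T_z)\le9/m^2$ for $j$ in any other cluster.*

*(ii) $\int(v_j-e^{B/2}v_z)_+\le\Delta+5Rm^2$ for $j\in\mathcal S_z$.*

*(iii) The squared Hellinger diameter of $\mathcal S_z$ is at most $8(\Delta+1+2BRm^2)$.*

*Proof.* At points where $c>0$, let $\ell(s)$ be $\ln(s/c)$ clipped to $[-B,B]$. Where $c=0$, let $\ell\equiv0$. Define
$$\varphi_j=\ell(v_j),\qquad \tilde v_j=ce^{\varphi_j},\qquad F(j)=\int\Big(\int_c^{v_j}\ell(s)\,ds\Big).$$
Thus $\tilde v_j$ is $v_j$ clipped to $[e^{-B}c,e^Bc]$.

*Basic estimates.* Since $B\ge2$, we have $1-e^{-x/2}\ge x/(2+x)\ge x/(2B)$ for $0\le x\le B$. Taking $x=|\varphi_j|$ gives
$$|\varphi_j|\max(\sqrt{v_j},\sqrt c)\le2B\,|\sqrt{v_j}-\sqrt c|.$$
It follows that, for all $j,z\in\mathcal S$,
$$0\le F(j)\le\int|\varphi_j|\,|v_j-c|\le4BR^2,\tag{9}$$
$$\|\varphi_z\sqrt{v_j}\|_2\le\|\varphi_z\sqrt c\|_2+B\,d(v_j,c)\le3BR.\tag{10}$$
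Where $\tilde v_j>v_j$, we have $v_j<\tilde v_j=e^{-B}c\le c/4$, and hence $c\le4(\sqrt c-\sqrt{v_j})^2$. Therefore
$$\int(\tilde v_j-v_j)_+\le4e^{-B}R^2,\qquad \int(v_j-\tilde v_j)_+\le\Delta.\tag{11}$$

Finally,
$$F(j)-F(z)+\int\varphi_z(v_z-v_j)=\int\Big(\int_{v_z}^{v_j}[\ell(s)-\ell(v_z)]\,ds\Big)\ge\int\kappa(\tilde v_j,\tilde v_z).\tag{12}$$
To see the inequality, note that $\ell$ is nondecreasing, so every part of the oriented inner integral contributes a nonnegative amount. If $\tilde v_j\ne\tilde v_z$, the interval between them lies inside the interval between $v_j$ and $v_z$. On that smaller interval, the integrand equals $\ln(s/\tilde v_z)$.

*Clusters and tests.* Put $g=BRm$. By (9), the values of $F$ are covered by $\lceil4R/m\rceil\le R$ intervals of length $g$. Keep the inputs in the most populated interval, and apply Lemma 5 to them with
$$\rho(z,j)=\frac1{2g}\int\varphi_z(v_z-v_j).$$
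This gives the required total size. Define
$$\mathcal T_z=\Big\{Y(\varphi_z)\ge\int\varphi_zv_z-(2\theta+1)g\Big\}.$$
The mean of $Y(\varphi_z)$ lies at least $g$ above this threshold for $j\in\mathcal S_z$, and at least $g$ below it for $j$ in another cluster. Chebyshev's inequality, (2), and (10) give (i).

*Geometry of a cluster.* For $j\in\mathcal S_z$, inequality (12) gives
$$\int\kappa(\tilde v_j,\tilde v_z)\le g+2\theta g\le2BRm^2.\tag{13}$$
The integral form in (1) shows that $\kappa(a,b)\ge\frac B2(a-e^{B/2}b)_+$. Also,
$$(v_j-e^{B/2}v_z)_+\le(v_j-\tilde v_j)_++(\tilde v_j-e^{B/2}\tilde v_z)_++e^{B/2}(\tilde v_z-v_z)_+.$$
By (11) and (13), the right side has integral at most $\Delta+4Rm^2+4e^{-B/2}R^2$. The last term is at most $4$, which proves (ii).

By (11), $d(v_j,\tilde v_j)^2\le\int|v_j-\tilde v_j|\le\Delta+1$. By (1) and (13), $d(\tilde v_j,\tilde v_z)^2\le2BRm^2$. The triangle inequality through $\tilde v_z$ proves (iii). ∎

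We now prove Theorem 2. Let $p_i$ be densities of the output laws with respect to a common measure.

If $\ln N<d_0$, use the decoding sets $\{p_i>p_j\text{ for all }j\ne i\}$. By (2), all errors are at most $Ne^{-d_0^2/2}\le\epsilon$, so every input can be kept. Assume from now on that $\ln N\ge d_0$.

*Codebook construction.* Put $R_0=\ln N$ and $r_0=2\sqrt{\ln N}$. Apply Lemma 5 with $m=\lfloor R_0^{1/4}\rfloor$ and $\rho(z,j)=d(v_z,v_j)/r_0$. The resulting clusters have diameter at most $2mr_0\le R_0$. Inputs in different clusters have distance greater than $r_0$, and hence overlap at most $N^{-2}$.

Next we describe one *round*. It is applied to a cluster of diameter at most $R$, where $d_0\le R\le\ln N$. Put $m=\lfloor R^{1/4}\rfloor$, and let $c$ be the average intensity of the cluster. Convexity of $d^2$ gives $d(v_j,c)\le R$. Moreover,
$$v_j\le\min(N,\Gamma)\,c\le\exp(2^h)\,c.$$
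Thus Lemma 6 applies with $B=2^h\cdot4\ln R$ and $\Delta=0$.

Apply the lemma again to each resulting cluster $\mathcal S_z$, replacing $c$ by $v_z$, $B$ by $B/2$, and $\Delta$ by $\Delta+5Rm^2$. The hypothesis on $\Delta$ holds by (ii). The hypothesis $d(v_j,v_z)\le R$ holds because all centers belong to the cluster with which the round began.

Stop after $h+1$ applications. The last one has $B=4\ln R$ and $\Delta=5hRm^2$. By (iii), the final clusters have squared diameter at most
$$64(h+\ln R)R^{3/2}\le R^{7/4}.$$
Here we used $x=R^{1/4}\ge5000h$, which implies $64h+256\ln x\le x$. A round therefore reduces the diameter from $R$ to $R^{7/8}$.

Let $R_{l+1}=R_l^{7/8}$. Perform a round with $R=R_l$ on every current cluster, for $l=0,1,\dots$, as long as $R_l\ge d_0$. The final nonempty clusters have diameter less than $d_0$, so they are single inputs. These form the codebook.

To bound its size, note that $R_l/R_{l+1}\ge16$ in every round. Summing over the rounds,
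$$\sum_lR_l^{-1/4}\le2d_0^{-1/4}=\frac\epsilon{2500h}.\tag{14}$$
Since $\ln(4Rm^2)\le R^{3/4}\le(\ln N)/m$, each splitting step divides the number of remaining inputs by at most $N^{2/m}\le N^{4R^{-1/4}}$. The same holds for the initial split. The total loss in the exponent is at most $4(h+2)\sum_lR_l^{-1/4}\le\epsilon$. Hence $L\ge N^{1-\epsilon}$.

*Decoding.* Accept $i$ if both of the following hold:

- $p_i(Y)>p_j(Y)$ for every $j$ with $d(v_i,v_j)>r_0$;
- $Y\in\mathcal T_z$ for every cluster $\mathcal S_z$ that contained $i$ during the rounds.

*Error analysis.* A test in round $l$ errs with probability at most $9/m^2\le R_l^{-1/4}$. By (14), the type I error is at most
$$N^{-1}+(h+1)\sum_lR_l^{-1/4}\le\epsilon.$$
For the type II error, consider the first step that separates the tested codeword from the sent one. The test for that step accepts with probability at most $N^{-2}$ if it is the initial split, and at most $R_l^{-1/4}$ if it belongs to round $l$. Both are at most $\epsilon$. ∎

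*Proof of Corollary 3.* In part (a), $h$ is bounded independently of $n$ and $N$. By (3), there is a fixed $\delta>0$ such that every $\delta$-packing meets the distance condition of Theorem 2. Hence $L(\mathcal W_n;\epsilon,\epsilon)\ge M(\mathcal W_n;\delta)^{1-\epsilon}$. Let $\epsilon\downarrow0$ and use (4).

For part (b), the proof of Theorem 2 used only the three properties in (2). They also hold when $Y$ consists of $K$ independent samples from a density $p_i$ and $v_i=Kp_i$. In particular, the Bhattacharyya coefficient is
$$\big(1-\tfrac12\|\sqrt{p_i}-\sqrt{p_j}\|_2^2\big)^K\le e^{-d(v_i,v_j)^2/2}.$$
Total variation distance is at most $\|\sqrt{p_i}-\sqrt{p_j}\|_2$, so $d(v_i,v_j)^2\ge K/4\ge d_0^2$. ∎

### C. A Fading Channel (Construction and Achievability for Theorem 4)

Set
$$k=r^2,\qquad b=\Big\lfloor\frac n{6k^7}\Big\rfloor,\qquad q=2^b,\qquad w=k^3b,\qquad A=k\sqrt{\lambda/w}.$$
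Then $A\to0$ and $wA^2/\lambda=k^2$. Divide the block into $k$ *frames* of $6k^3w$ slots each, and leave any remaining slots idle.

*Input set.* Split a frame into $w$ groups of $6k^3$ slots. A *pulse* is a set containing one slot from each group. The fraction of pulses that share at least $b$ slots with a given pulse is at most
$$\binom wb(6k^3)^{-b}\le(e/6)^b\le2^{-b}.$$
A greedy choice therefore gives $q$ pulses with pairwise intersections smaller than $b$. Label them by the field $\mathbb F_q$.

Fix distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_q$. The inputs are indexed by the polynomials $i$ over $\mathbb F_q$ of degree less than $r$. In frame $a$, input $i$ equals $A$ on the pulse labeled $i(\alpha_a)$ and zero elsewhere. Both power constraints hold for large $n$. There are $N_n=q^r$ inputs, so $\ln N_n=\Theta(n/r^{13})$.

Let $\mathcal K(i,j)$ be the set of frames in which $i$ and $j$ use the same pulse. For $i\ne j$, it has at most $r-1$ elements.

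*Fading.* The gain is one on a random set $O$ of *open* frames and zero elsewhere. With probability $1/2$, the set $O$ is a uniformly random singleton. Otherwise, it is a uniformly random set of $r$ frames.

For a set $\mathcal K$ of at most $r$ frames and $a\in\mathcal K$, we have, uniformly,
$$\Pr\big(O\cap\mathcal K=\{a\}\,\big|\,|O|=r\big)=\frac1r\prod_{l=1}^{r-1}\Big(1-\frac{|\mathcal K|-1}{k-l}\Big)=\frac{1+o(1)}r\,e^{-|\mathcal K|/r}.\tag{15}$$

*Pairwise errors.* Let $\hat O_i$ be the set of frames in which the total count on the pulse of $i$ is at least $w\lambda+wA/2$. Given the gains, this count has mean $w\lambda+wA$ if the frame is open and carries that pulse. Otherwise, its mean is at most $w\lambda+bA\le w\lambda+wA/4$. Its variance is at most $2w\lambda$.

By Chebyshev's inequality, each frame is misclassified with probability at most $32/k^2$. Hence, when $j$ is sent,
$$\Pr\big(\hat O_i\ne O\cap\mathcal K(i,j)\big)\le32/k.\tag{16}$$
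To test $i$ against $j\ne i$, decide for $i$ if $\hat O_i\not\subset\mathcal K(i,j)$. The sum of the errors is at most
$$64/k+\Pr(O\subset\mathcal K(i,j))\le64/k+1/(2r).$$
This proves part (a).

*Codebook construction.* Fix a positive $\sigma$ below the right side of (5), and put $s=\lceil\sigma r\rceil$. Use the $q^s$ polynomials that vanish at $\alpha_1,\dots,\alpha_{r-s}$. The first $r-s$ frames are then common to all codewords, and we call them *pilots*.

*Decoding.* Choose a dyadic rational $\pi\in(1-2\lambda_1,1)$ with $\pi\sigma/(2e)<\lambda_2$. Accept $i$ if $|\hat O_i|=r$. If $\hat O_i$ is a single frame that is not a pilot, accept with probability $\pi$. Reject in all other cases.

This decoder needs no external randomness. Given the input and the gains, the total counts outside the pulse of $i$ in different frames are independent of each other and of $\hat O_i$. They are Poisson with means tending to infinity, so their parities are asymptotically uniform. A fixed number of these parities implements the coin up to an error $o(1)$.

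*Error analysis.* By (16), the type I error is at most $(1-\pi)/2+o(1)$, which is eventually below $\lambda_1$.

Suppose that $j\ne i$ is sent. Then $\mathcal K(i,j)$ consists of the pilots and $u\le s-1$ other frames. A singleton $O$ lies in this set with probability $O(1/r)$. By (15) and (16), the type II error is therefore at most
$$\frac\pi2\cdot\frac ur\,e^{-(r-s+u)/r}+o(1)\le\frac\pi{2e}\cdot\frac sr+o(1).$$
The inequality holds because $xe^{-x}$ increases on $[0,1]$. The bound is eventually below $\lambda_2$, which proves achievability in (5).

### D. Upper Bound (Converse Proof for Theorem 4)

We show that a mixture of wrong codewords, sent through $r$ open frames, can imitate the correct codeword sent through one open frame. The other $r-1$ pulses are hidden by the dark current.

Let $\mathcal S$ be the codebook of a DI code with errors $\lambda_1,\lambda_2$, and put $s=\lfloor\log_q|\mathcal S|\rfloor-1$. Then $s<r$, and we may assume $s\ge1$. Define
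$$\chi=e^{k^2},\qquad D=k\chi.$$
Since $k\le(\ln n)^2$, we have $D^k=o(q)$. All $o(1)$ terms below are uniform over codes.

*Choosing the tested message.* For a set $\mathcal A$ of $s$ frames, let $\mathcal U(i,\mathcal A)$ be the set of codewords $j\ne i$ that agree with $i$ on $\mathcal A$. There are $q^s$ possible pulse patterns on $\mathcal A$. Hence the number of codewords $i$ with $|\mathcal U(i,\mathcal A)|\le D^k$ is at most $q^s(D^k+1)=o(|\mathcal S|)$.

By averaging, there is an $i\in\mathcal S$ such that
$$|\mathcal U(i,\mathcal A)|>D^k\tag{17}$$
for a fraction $1-o(1)$ of the sets $\mathcal A$. Fix this $i$. Let $V_a$ be the output law when $i$ is sent and $O=\{a\}$. The type I requirement gives
$$\frac1k\sum_{a=1}^kV_a(\mathcal D_i)\ge1-2\lambda_1.\tag{18}$$

*Choosing the mixture.* Fix $\mathcal A$ satisfying (17), and write $\mathcal U=\mathcal U(i,\mathcal A)$. Consider the sets of frames $\mathcal K\supset\mathcal A$ for which some $\mathcal U'\subset\mathcal U$, whose members all agree on $\mathcal K$, satisfies
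$$|\mathcal U'|\ge D^{-|\mathcal K|}|\mathcal U|.$$
The set $\mathcal A$ itself qualifies. Choose a maximal such $\mathcal K$, together with its set $\mathcal U'$. By (17), $|\mathcal U'|\ge2$, so $|\mathcal K|\le r-1$.

Let $\mathcal F$ be a nonempty set of frames disjoint from $\mathcal K$. By maximality, each pulse pattern on $\mathcal F$ occurs in at most $D^{-|\mathcal F|}|\mathcal U'|$ members of $\mathcal U'$. Thus, for independent uniform $J,J'\in\mathcal U'$,
$$\Pr\big(\mathcal F\subset\mathcal K(J,J')\big)\le D^{-|\mathcal F|}.\tag{19}$$

*Hiding the other pulses.* For $a\in\mathcal A$, let $\bar V_a$ be the output law when $J$ is sent and the fading is conditioned on $|O|=r$ and $O\cap\mathcal K=\{a\}$. Given $(J,O)$, the intensity differs from that of $V_a$ only by the pulses in the frames $O\setminus\{a\}$. In those frames, $V_a$ has intensity $\lambda$.

Let $\xi_{J,O}$ be the corresponding likelihood ratio with respect to $V_a$. For a single slot, direct summation gives
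$$\mathbb E_{\operatorname{Pois}(\lambda)}\left[\frac{d\operatorname{Pois}(\lambda+x)}{d\operatorname{Pois}(\lambda)}\cdot\frac{d\operatorname{Pois}(\lambda+x')}{d\operatorname{Pois}(\lambda)}\right]=e^{xx'/\lambda}.$$
Let $(J',O')$ be an independent copy of $(J,O)$. The expectation $\mathbb E_{V_a}[\xi_{J,O}\,\xi_{J',O'}]$ factors over the frames in $O\setminus\{a\}$. A frame contributes at most $e^{wA^2/\lambda}=\chi$ if $J$ and $J'$ agree there, and at most $e^{bA^2/\lambda}=e^{1/k}$ otherwise. Therefore
$$\int\Big(\frac{d\bar V_a}{dV_a}\Big)^2dV_a\le e^{r/k}\,\mathbb E\prod_{f\in O\setminus\{a\}}\big(1+\chi\mathbf 1\{f\in\mathcal K(J,J')\}\big)\le e^{r/k}\Big(1+\frac\chi D\Big)^r\le e^{2/r}.$$
The second inequality follows by expanding the product and applying (19), since $O\setminus\{a\}$ is disjoint from $\mathcal K$ and independent of $(J,J')$. By the Cauchy–Schwarz inequality,
$$\bar V_a(\mathcal D_i)\ge V_a(\mathcal D_i)-\sqrt{e^{2/r}-1}.\tag{20}$$

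*Bounding the code size.* Every member of $\mathcal U'$ differs from $i$. The events $\{|O|=r,\ O\cap\mathcal K=\{a\}\}$, for $a\in\mathcal A$, are disjoint. By (15), each has probability at least $(1-o(1))/(2er)$. Using (20) and $s<r$, we obtain
$$\lambda_2\ge\mathbb E\,W_J(\mathcal D_i)\ge\frac1{2er}\sum_{a\in\mathcal A}V_a(\mathcal D_i)-o(1).$$
This holds for a fraction $1-o(1)$ of the sets $\mathcal A$. Averaging over $\mathcal A$ and applying (18) gives
$$\lambda_2\ge\frac sr\cdot\frac{1-2\lambda_1}{2e}-o(1).$$
Finally, $\ln|\mathcal S|/\ln N_n\le\min\{1,(s+2)/r\}$. This proves the upper bound in (5) and completes the proof of Theorem 4. ∎

**Remark 1.** A receiver that knows the fading can accept $i$ exactly when $\hat O_i=O$. By (16), this identifies all $N_n$ inputs with vanishing errors. Side information at the receiver thus raises the DI capacity of this channel from zero to one, while the packing rate is one in both cases.

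## V. Summary and Discussion

We have compared deterministic identification with the packing bound that underlies its converse proofs. For every channel, a sufficiently reliable packing contains a DI code whose logarithmic size is smaller by at most a factor $O(\ln\ln N)$, at fixed error levels. For Poisson channels with bounded letter-wise ratio, the DI capacity equals the packing rate. Finding that capacity under ISI or waveform constraints is therefore a problem of metric entropy, and no new decoder is needed. With fading unknown to the receiver, a positive packing rate can coexist with zero DI capacity, and the strong converse can fail.

Several questions remain open. We do not know whether the factor $\ln\ln N$ in Theorem 1 is necessary, or whether its dependence on $\lambda_1$ is optimal. We also do not know whether the distance in Theorem 2 can be independent of $N$ when $\Gamma=\infty$. The channel of Theorem 4 has a prescribed input set of slightly subexponential size, so it does not establish a gap for fading channels subject to power constraints alone. Finally, Theorems 1 and 2 are existence results with unoptimized constants, and efficient versions would be needed for molecular devices.
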